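# Cooperative Localization of Heterogeneous Measurement Swarms over One-Way Links: An Exact Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which robots of a swarm can find their position and yaw relative to a moving anchor from noise-free odometry and a mixture of range, bearing and relative position measurements. Ze et al. showed that weak connectivity of a fixed measurement graph suffices when every measurement link carries two-way communication, every robot has an odometer, and every neighboring pair records full-rank data. Here the communication graph is an arbitrary fixed digraph, the measurement graph switches among recurring modes, and odometers other than the anchor's may have failed. For each robot with an odometer, we give a necessary and sufficient condition for the existence of an estimator that converges for almost every motion. The condition is linear and has a randomized polynomial-time test. When all odometers work, it reduces to connectivity in an explicit graph. In that case, for almost every motion, 13 samples per mode suffice whatever the size of the swarm, and the error then decays at any prescribed exponential rate.

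## I. Introduction

In cooperative localization (CL), each robot of a swarm estimates its pose relative to an anchor robot from onboard sensors and the messages that reach it. Robots differ in what they measure, and also in whom they hear. A broken transmitter or unequal radio power makes a link one-way, so a robot may see a teammate from which it never receives data. Odometers can fail as well.

Many CL methods combine measurements to several neighbors and impose rigidity conditions on the measurement graph. Recent examples use tetrahedral angle rigidity with self-displacements [2], or uniform angle rigidity under switching [3]. The closest work is that of Ze, Wang, Sun, Yan, Liu and Lü [1]. They perform relative localization (RL) for each neighboring pair with the help of odometry. They then prove asymptotic CL on any fixed, weakly connected measurement graph, provided that each pair records a full-rank data matrix. All three works assume two-way communication between neighbors.

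With one-way links, the pairwise approach breaks down because the odometry of a measured robot may be unavailable. Such a robot can still serve as a moving landmark, as in sensor calibration from common targets [4], [5]. For linear time-invariant systems, exact conditions for estimation over digraphs are known [6]. We know of no counterpart for heterogeneous CL.

This paper gives one, for noise-free data and almost every motion. A robot with an odometer can be localized exactly when it hears the anchor, directly or through relays, and no *slide* separates the two. A slide is a family of translations of the odometry frames that the available measurements cannot detect to first order. Yaw ambiguities and isolated false solutions need no separate test.

If all odometers work, the condition is combinatorial. Give weights 1, 2 and 3 to range, bearing and position measurements. Among the robots that robot $i$ hears, link two if one measures the other. Link also all simultaneous observers of an unheard robot if their weights sum to at least 4. Then robot $i$ can be localized if and only if these links connect it to the anchor (Theorem 3). Under the hypotheses of [1], our estimator converges for every motion covered there, with an explicit exponential bound (Theorem 2 and Remark 2).

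**Notations:** $\mathbf R(\theta)$ is the rotation of $\mathbb R^3$ by $\theta$ about the vertical axis. $G$ is the four-dimensional group of maps $z\mapsto p+\mathbf R(\theta)z$. A null set is a set of Lebesgue measure zero.

## II. Preliminaries and problem formulation

### A. Robot model

Let $\mathcal V=\{0,\dots,N\}$, with robot $0$ as the anchor. Robot $v$ has position $x_v$ and yaw $\theta_v$ in a world frame unknown to the robots. The configuration space
$$Q=\{q\in(\mathbb R^3\times S^1)^{\mathcal V}: x_u\ne x_v\text{ for }u\ne v\}$$
is a connected analytic manifold. A *motion* is a $C^1$ curve $q(t)\in Q$, $t\ge t_0$, with $\|\dot x_v\|\le v_{\max}$ and $|\dot\theta_v|\le w_{\max}$, where both bounds are positive and known.

The odometry frame of robot $v$ is its initial pose, $g_v(z)=x_v(t_0)+\mathbf R(\theta_v(t_0))z$. The robots in a set $\mathcal V_o\ni0$ have working odometers, which report
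$$z_v(t)=g_v^{-1}x_v(t),\qquad \vartheta_v(t)=\int_{t_0}^t\dot\theta_v(s)\,ds .$$
We write $g_{uv}=g_u^{-1}g_v$ for the initial relative pose.

### B. Measurement topology and communication topology

**Measurement topology:** Measurements are taken at $t_k=t_0+k\Delta t$. Let $p_{uv}=\mathbf R(\theta_u)^T(x_u-x_v)$. A measurement of $v$ by $u$ has one of three types.

| Type | Value | Weight |
|---|---|---|
| Range $\mathsf R$ | $\lVert p_{uv}\rVert$ | 1 |
| Bearing $\mathsf B$ | $p_{uv}/\lVert p_{uv}\rVert$ | 2 |
| Position $\mathsf P$ | $p_{uv}$ | 3 |

A *mode* is a simple digraph on $\mathcal V$ with a type on each edge. The measurements taken at $t_k$ are those of mode $\sigma(k)$.

**Communication topology:** Messages travel along the edges of a fixed digraph $\mathcal G_c$, which need not be related to the modes. Let $A_i$ consist of $i$ and all robots with a directed path to $i$. Put $K_i=A_i\cap\mathcal V_o$.

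The following assumption holds throughout.

**Assumption 1.** Every mode occurs infinitely often. The graphs, the set $\mathcal V_o$ and the sequence $\sigma(k)$ are known and do not depend on the motion. Data and arithmetic are exact, and communication and computation take no time.

The setting of [1] has one mode, $\mathcal V_o=\mathcal V$, and $\mathcal G_c$ equal to the symmetrized measurement graph.

### C. Objective of RL and CL

RL seeks the maps $g_{uv}$. CL asks robot $i\in\mathcal V_o$ to track $p_{i0}(t)$ and $\theta_{i0}(t)=\theta_i(t)-\theta_0(t)$, the latter modulo $2\pi$.

An *estimator* for robot $i$ is any causal function of the odometry and measurements of the robots in $A_i$. This covers every deterministic message-passing protocol. Localization is independent of the control task, so the estimator does not choose the motion.

**Definition 1.** A property holds for *almost every motion* if there are null sets $Z_k\subset Q^{k+1}$ such that it holds whenever $(q(t_0),\dots,q(t_k))\notin Z_k$ for all $k$. Robot $i$ is *localizable* if the errors of some estimator of $p_{i0}$ and $\theta_{i0}$ tend to zero for almost every motion.

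We use the fact that a nonzero analytic function on $Q$ has a null zero set, together with the following standard results.

**Lemma 1** [7, Chs. 2 and 9].

1. Sets defined by first-order formulas over the reals are semialgebraic, and the quantifiers can be eliminated algorithmically.
2. A semialgebraic set has the same dimension as its Zariski closure.
3. The image of a smooth semialgebraic map has dimension equal to the maximal rank of the map.
4. Projections do not increase dimension. If a semialgebraic set projects into a set of dimension $a$ with fibers of dimension at most $b$, then its dimension is at most $a+b$.
5. A semialgebraic subset of $Q^n$ is null exactly when its dimension is less than $n\dim Q$.

## III. Relative localization

### A. Unified relative localization model

A *pattern* $\mathcal P=(K,E)$ consists of a nonempty set $K\subset\mathcal V_o$ and a set $E$ of simultaneous measurements. Robots outside $K$ are *free*, meaning that no odometry of theirs is used.

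A *sample* $Y$ lists $z_v$ for $v\in K$ and the values $m_e$ for $e\in E$. In this list, each vector measured by a robot $v\in K$ is multiplied by $\mathbf R(\vartheta_v)$, so that it is expressed in the odometry frame.

An element $h\in G^K$ acts on samples by an affine bijection: $h_v$ maps $z_v$ and rotates the vectors measured by $v$. For the true frames $g=(g_v)_{v\in K}$, a sample taken at configuration $q$ satisfies
$$g\cdot Y=\Gamma(q):=\big((x_v)_{v\in K},\,m(q)\big).\tag{1}$$
In $m(q)$, vectors measured by robots of $K$ are expressed in the world frame, and those measured by free robots in their body frames. Hence $m$ does not depend on the yaws of $K$. The map $\Gamma$ is analytic and semialgebraic.

Let $J_K$ and $J_F$ be the Jacobians of $m$ with respect to the positions of $K$ and the poses of the free robots. Call $q$ *regular* if $J_F(q)$ has the largest rank attained on $Q$. Regular configurations form an open set with null complement.

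**Definition 2.** A vector $\tau\in(\mathbb R^3)^K$ is a *slide* if
$$J_K(q)\tau\in\operatorname{im}J_F(q)\tag{2}$$
at every regular $q$. The slides form a linear space $\mathcal T(\mathcal P)$.

Constant vectors, for which all $\tau_v$ are equal, are always slides.

Let $I$ be the ideal of real polynomials that vanish on $\Gamma(Q)$, and let $X$ be its real zero set. Let $I_D$ be the space of elements of $I$ of degree at most $D$. Put $\partial_\tau=\sum_{v\in K}\tau_v^T\nabla_{z_v}$.

**Lemma 2.** A vector $\tau$ is a slide if and only if $\partial_\tau I\subset I$.

*Proof.* By (1), $\operatorname{rank}d\Gamma=3|K|+\operatorname{rank}J_F$, and (2) is equivalent to $(\tau,0)\in\operatorname{im}d\Gamma(q)$.

Let $\tau$ be a slide and $f\in I$. Differentiating $f\circ\Gamma=0$ gives $(\partial_\tau f)(\Gamma(q))=0$ at regular $q$, and hence on $Q$ by continuity.

Conversely, let $\partial_\tau I\subset I$. Taylor's formula gives $\Gamma(q)+s(\tau,0)\in X$ for all $q\in Q$ and $s\in\mathbb R$. By Lemma 1, this map of $(q,s)$ has rank at most $\dim X=\max\operatorname{rank}d\Gamma$. At $s=0$ and regular $q$, this forces $(\tau,0)\in\operatorname{im}d\Gamma(q)$. ∎

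Call a degree $D$ *sufficient* if $\partial_\tau I_D\subset I_D$ holds only for slides. A sufficient degree exists because $I$ is finitely generated and $\partial_\tau$ obeys the product rule.

By (1), every sample is a zero of the polynomials in $I_D^g=\{f\circ g:f\in I_D\}$. To extract the frames from this space, we use the fact that a dilated configuration is again a configuration. For $c\in(\mathbb R^3)^K$, define
$$L_c=\sum_{v\in K}(z_v-c_v)^T\nabla_{z_v}+\sum_{e\text{ of type }\mathsf R\text{ or }\mathsf P}m_e^T\nabla_{m_e}.$$
This operator generates the dilation that is centered at $c_v$ in the frame of each robot $v$. It does not raise degrees. Write $gc=(g_vc_v)_{v\in K}$ and define
$$\mathcal C_g(\mathcal P)=\{c: gc\in\mathcal T(\mathcal P)\}.\tag{3}$$

**Lemma 3.** Let $D$ be sufficient.

1. $L_cI_D^g\subset I_D^g$ if and only if $c\in\mathcal C_g(\mathcal P)$.
2. If $\tau_u=\tau_v$ for every slide, then $\{(c_v,c_u):c\in\mathcal C_g(\mathcal P)\}$ is the graph of $g_{uv}$.

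*Proof.* Multiplying all positions by $\lambda>0$ preserves $Q$. It scales ranges and relative positions by $\lambda$ and fixes bearings. Differentiating at $\lambda=1$ gives $L_0I_D\subset I_D$. By the chain rule,
$$L_c(f\circ g)=(L_{gc}f)\circ g=(L_0f-\partial_{gc}f)\circ g .$$
Thus $L_c$ preserves $I_D^g$ exactly when $\partial_{gc}$ preserves $I_D$. Part 1 follows from Lemma 2 and the choice of $D$.

In part 2, every $c\in\mathcal C_g(\mathcal P)$ satisfies $g_uc_u=g_vc_v$. Every value of $c_v$ occurs, since constant vectors are slides. ∎

For $f\in I_D^g$ and $c\in\mathcal C_g(\mathcal P)$, each sample $Y_k$ therefore satisfies
$$(L_0f)(Y_k)=\sum_{v\in K}\nabla_{z_v}f(Y_k)^Tc_v .\tag{4}$$
This observation equation is linear in $c$ and has the same form for every pattern.

### B. Observation equations under different sensor combinations

A *cell* is a pattern of one of two kinds.

- In a *direct* cell, $|K|=2$ and $E$ is a single measurement between the two robots.
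- In a *landmark* cell, each robot of $K$ measures one common robot $w\notin K$. The types are $\mathsf{PP}$, $\mathsf{PB}$, $\mathsf{PR}$, $\mathsf{BB}$, $\mathsf{BBR}$, $\mathsf{BRR}$ or $\mathsf{RRRR}$.

**Lemma 4.** Every slide of a cell is constant, and $D=8$ is sufficient.

*Proof.* Assume $\partial_\tau I_8\subset I_8$. Both claims follow once we show that $\tau$ is constant.

Number the robots of $K$ as $1,2,\dots$ in the listed order, and write $x_a$ for the position variables of the polynomials. In a landmark cell put $r_a=x_a-x_w$, $d_a=\|r_a\|$ and $b_a=r_a/d_a$. The $r_a$ can be any distinct nonzero vectors. Note that $\partial_\tau$ holds the measured values fixed.

**Case 1: direct cells, $\mathsf{PP}$, $\mathsf{PB}$ and $\mathsf{PR}$.** In a direct cell, let robot 2 be the observer and put $r=x_2-x_1$. In the other cells $r_1$ is measured, and we put $r=x_2-x_1+r_1$. In each case the measurement $m$ of robot 2 is $r$, its direction or its length. Accordingly, the components of
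$$r-m,\qquad r\times m\qquad\text{or}\qquad\|r\|^2-m^2$$
lie in $I_2$. With $\eta=\tau_2-\tau_1$, their derivatives are $\eta$, $\eta\times m$ and $2r^T\eta$. The relevant one vanishes for an open set of $r$, so $\eta=0$.

**Case 2: $\mathsf{BB}$ and $\mathsf{BBR}$.** The epipolar polynomial $(x_1-x_2)^T(b_1\times b_2)$ lies in $I_3$. Its derivative is $(\tau_1-\tau_2)^T(b_1\times b_2)$, so $\tau_1=\tau_2$.

For $\mathsf{BBR}$, let $\kappa$ and $\nu$ be the third components of $b_1\times b_2$ and $(x_1-x_2)\times b_2$. On $\Gamma(Q)$ we have $\nu=\kappa d_1$, and hence $\kappa(x_3-x_1)+\nu b_1=\kappa r_3$. Therefore
$$\|\kappa(x_3-x_1)+\nu b_1\|^2-\kappa^2d_3^2\in I_6 .$$
Since $\partial_\tau\kappa=\partial_\tau\nu=0$, its derivative on $\Gamma(Q)$ is $2\kappa^2r_3^T(\tau_3-\tau_1)$. This gives $\tau_3=\tau_1$.

**Case 3: $\mathsf{BRR}$.** For $a=2,3$ consider
$$f_a(\lambda)=\lambda^2+2\lambda\,b_1^T(x_a-x_1)+\|x_a-x_1\|^2-d_a^2 .$$
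On $\Gamma(Q)$, the roots of $f_a$ are $d_1$ and $d_1-2s_a$, where $s_a=b_1^Tr_a$. The resultant of two monic quadratics has degree three in their coefficients, so the resultant of $f_2$ and $f_3$ lies in $I_6$.

This resultant is the product of the four differences between a root of $f_2$ and a root of $f_3$. Take $s_2,s_3$ nonzero and distinct. Then the roots are simple and exactly one difference vanishes. Along $\tau$, the root $d_1$ of $f_a$ moves at the rate $-r_a^T(\tau_a-\tau_1)/s_a$. The derivative of the resultant is zero, so
$$\frac{r_2^T(\tau_2-\tau_1)}{r_2^Tb_1}=\frac{r_3^T(\tau_3-\tau_1)}{r_3^Tb_1}.$$
Since $r_2$ and $r_3$ vary independently, both sides are constant for fixed $b_1$. Hence $\tau_a-\tau_1$ is a multiple of $b_1$. As $b_1$ is arbitrary, $\tau_a=\tau_1$.

**Case 4: $\mathsf{RRRR}$.** Define the $4\times4$ matrix $M_{ab}=\tfrac12(d_a^2+d_b^2-\|x_a-x_b\|^2)$. On $\Gamma(Q)$ it is the Gram matrix of four vectors in $\mathbb R^3$. This gives the Cayley–Menger relation $\det M\in I_8$.

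Take $r_1,r_2,r_3$ independent and $r_4=-r_1-r_2-r_3$. Then $\ker M$ is spanned by the all-ones vector, so all entries of the adjugate of $M$ equal some $\mu\ne0$. Jacobi's formula gives
$$0=\partial_\tau\det M=-\mu\sum_{a,b=1}^4(r_a-r_b)^T(\tau_a-\tau_b)=-8\mu\sum_{a=1}^3r_a^T(\tau_a-\tau_4).$$
This holds for an open set of $(r_1,r_2,r_3)$, so $\tau$ is constant. ∎

### C. Relative localization from recorded data

A *record* is a list of samples $Y_1,\dots,Y_n$ of a pattern, taken at configurations $q_1,\dots,q_n$. An *explanation* of the record is any $g'\in G^K$ with $g'\cdot Y_k\in\Gamma(Q)$ for all $k$.

The record is *decisive* if $\mathcal C_{g'}(\mathcal P)=\mathcal C_g(\mathcal P)$ for every explanation $g'$. Adding samples preserves this property. By Lemmas 3 and 4, the record of a cell is decisive exactly when all explanations give the same $g_{uv}$ for $u,v\in K$.

Fix a sufficient degree $D$, and let $\Phi(Y)$ be the vector of monomials of degree at most $D$. Define the recorded data matrix
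$$\mathcal S=\sum_{k=1}^n\Phi(Y_k)\Phi(Y_k)^T .$$
We identify polynomials with their coefficient vectors. Let $\rho$ be the codimension of $I_D$, which depends only on $\mathcal P$ and $D$.

**Theorem 1.** For every pattern, the following hold, with exceptional sets that do not depend on $g$.

1. If $\operatorname{rank}\mathcal S=\rho$, then the linear system (4), taken over a basis of $\ker\mathcal S$ and $k=1,\dots,n$, has solution set $\mathcal C_g(\mathcal P)$, and the record is decisive. If $n\ge\rho$, this rank is attained for almost all $(q_1,\dots,q_n)$.
2. If $n\ge4|K|-3$, the record is decisive for almost all $(q_1,\dots,q_n)$. In particular, $n=13$ suffices for every cell.

*Proof.* 1) The kernel of $\mathcal S$ consists of the polynomials of degree at most $D$ that vanish at the samples. It contains $I_D^g$, which has codimension $\rho$. If the rank is $\rho$, the two spaces are equal. System (4) then says that $L_cI_D^g\subset I_D^g$, and Lemma 3 identifies its solutions. The same reasoning applies to any explanation in place of $g$, while the system depends only on the samples. Hence the record is decisive.

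The rank of $\mathcal S$ is unchanged if each $Y_k$ is replaced by $\Gamma(q_k)$. While it is below $\rho$, some $f\notin I$ of degree at most $D$ vanishes at all the $\Gamma(q_k)$. A further configuration raises the rank unless it lies in the null set $\{f\circ\Gamma=0\}$. Induction and Fubini's theorem complete part 1.

2) Let $g'$ be an explanation and put $h=g'g^{-1}$. Then $h\cdot\Gamma(q_k)\in X$ for all $k$. Multiplying all $g'_v$ on the left by one element of $G$ does not change $I_D^{g'}$, because this common motion preserves $\Gamma(Q)$. By Lemma 3, we may therefore assume $h_u=\mathrm{id}$ for a fixed $u\in K$. The semialgebraic set
$$B=\{h\in G^K:h_u=\mathrm{id},\ h\cdot\Gamma(Q)\not\subset X\}$$
has dimension at most $4|K|-4$.

For $h\in B$, some $f\in I$ makes $f(h\cdot\Gamma(q))$ a nonzero analytic function of $q$. Thus $\{q:h\cdot\Gamma(q)\in X\}$ has dimension at most $\dim Q-1$. By Lemma 1, the set
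$$\{(h,q_1,\dots,q_n):h\in B,\ h\cdot\Gamma(q_k)\in X\text{ for all }k\}$$
has dimension at most $4|K|-4+n(\dim Q-1)<n\dim Q$. Its projection to $Q^n$ is null.

Outside this projection, every normalized explanation satisfies $h\cdot\Gamma(Q)\subset X$. Then $f\mapsto f\circ h$ maps the finite-dimensional space $I_D$ injectively into itself, and hence onto itself. It follows that $I_D^{g'}=I_D^g$. Lemma 3 now gives $\mathcal C_{g'}(\mathcal P)=\mathcal C_g(\mathcal P)$. ∎

The Appendix shows that 13 cannot be lowered for the $\mathsf{RRRR}$ cell.

**Remark 1.** Reading polynomial relations from the kernel of a data matrix is standard [8]. Infinitesimal symmetries are computed by linear algebra in [9], [10], and Lemma 2 is a version for translations of the tangency criterion used there. The dimension count in part 2 follows Sontag [11]. What we add is Lemma 3: the dilation symmetries of the data reveal the frames, up to slides. This is why a first-order condition on translations implies global uniqueness of both position and yaw.

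## IV. Integrated cooperative localization

### A. Topological condition

Fix $i\in\mathcal V_o\setminus\{0\}$. For each mode $\sigma$, the *full pattern* $\mathcal P_i^\sigma$ consists of $K_i$ and all measurements taken in that mode by robots of $A_i$. Define
$$\mathcal T_i=\bigcap_\sigma\mathcal T(\mathcal P_i^\sigma).$$

**Lemma 5.** For each mode, impose (2) at $3|K_i|$ independent random configurations drawn from a density. With probability one, the solution space is $\mathcal T_i$. Computing it takes a number of arithmetic operations polynomial in $N$ and the number of modes.

*Proof.* Fix a mode. The configurations are almost surely regular, so no slide is lost. Suppose the current solution space contains a vector $\tau$ that is not a slide. Then some minor of $[J_F,\ J_K\tau]$ of order $1+\max\operatorname{rank}J_F$ is a nonzero analytic function. The next configuration almost surely excludes $\tau$ and lowers the dimension. This can happen at most $3|K_i|$ times, and each step is a Gaussian elimination. ∎

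A *cell of robot $i$* is a cell with $K\subset K_i$ whose measurements all belong to one mode.

**Definition 3.** The *link graph* $\mathcal H_i$ is the undirected graph on $A_i$ in which $u$ and $v$ are adjacent if, in some mode, one of the following holds.

- One of them measures the other.
- Both measure a robot $w\notin A_i$, and the measurements of $w$ by robots of $A_i$ in that mode have total weight at least 4.

**Lemma 6.** Let $A_i\subset\mathcal V_o$. Any two robots in the same component of $\mathcal H_i$ are joined by a chain of cells of robot $i$ in which consecutive sets $K$ intersect. Moreover, $\mathcal T_i$ consists exactly of the vectors that are constant on each component.

*Proof.* An edge of the first kind is a direct cell. For an edge of the second kind, let $u$ be an observer of $w$ of largest weight. Every other observer $v$ shares a cell with $u$:

- If $u$ has type $\mathsf P$, or both have type $\mathsf B$, the two form a cell.
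- If $u$ has type $\mathsf B$ and $v$ has type $\mathsf R$, a third observer exists. The three form a $\mathsf{BBR}$ or $\mathsf{BRR}$ cell.
- If $u$ has type $\mathsf R$, there are at least four observers, all of type $\mathsf R$.

This proves the first claim. The sample of a cell is part of the sample of a full pattern. By Lemma 2, every $\tau\in\mathcal T_i$ therefore restricts to a slide of each cell. By Lemma 4, $\tau$ is constant on components.

Conversely, let $\tau$ be constant on components. Fix a mode and a regular $q$. Measurements within $A_i$ contribute zero to $J_K\tau$. The free robots are those outside $A_i$, and none of them takes a measurement of the pattern. Hence $J_F$ is block diagonal, with one block for each $w\notin A_i$. Each block has maximal rank almost everywhere, so all blocks have maximal rank at the regular point $q$.

We verify (2) block by block. Let $s$ be the total weight of the measurements of $w$.

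If $s\ge4$, the observers of $w$ have a common value of $\tau$. Translating $w$ by this value keeps the measurements fixed.

If $s\le3$, the measurements take values in a manifold of dimension $s$. With $r_a=x_a-x_w$, the rows of a range, a bearing and a position span $\mathbb Rr_a$, $r_a^\perp$ and $\mathbb R^3$, respectively. Since $s\le3$, these spaces are independent in general position. The block thus has rank $s$ and maps onto the tangent space of that manifold. This tangent space contains the corresponding part of $J_K\tau$. ∎

### B. Cooperative localization estimator

Suppose $0\in A_i$.

*1) Initial pose estimator.* Each robot sends its time-stamped samples to its out-neighbors and forwards those that it receives. Robot $i$ thereby holds the records of its cells and full patterns. It waits for a time $t_*$ at which the following holds.

**Assumption 2.** At time $t_*$, at least one of these conditions is met.

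- (a) Robots $i$ and $0$ are joined by a chain of cells of robot $i$ with decisive records.
- (b) All full patterns of robot $i$ have decisive records, and $\tau_i=\tau_0$ for all $\tau\in\mathcal T_i$.

Decisiveness is a first-order property of the samples. Robot $i$ can therefore test it, and compute $\mathcal C_g(\mathcal P)$, by quantifier elimination. When the rank condition of Theorem 1 holds, solving (4) is enough.

In case (a), robot $i$ obtains $g_{i0}$ by multiplying relative frames along the chain. In case (b), it forms
$$\bigcap_\sigma\mathcal C_g(\mathcal P_i^\sigma)=\{c:gc\in\mathcal T_i\}.$$
As in Lemma 3, the projection of this set to $(c_0,c_i)$ is the graph of $g_{i0}$. In either case it sets $\hat g_{i0}=g_{i0}$ from $t_*$ on. Before that time it uses $\hat g_{i0}=\mathrm{id}$.

*2) Distributed observer.* As in [1], a second component tracks the anchor's odometry $\chi=(z_0,\vartheta_0)\in\mathbb R^4$. Take a shortest-path tree of $\mathcal G_c$ rooted at the anchor. Let $\pi(v)$ be the parent of $v$ and $\ell_v$ its depth. Choose any $\alpha,\beta>0$ and put
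$$\delta(t)=\beta e^{-\alpha(t-t_0)},\qquad\gamma_\ell=\sqrt{v_{\max}^2+w_{\max}^2}+\ell\alpha\beta .$$
With $\hat\chi_0=\chi$, every other robot of the tree runs
$$\dot{\hat\chi}_v=-\gamma_{\ell_v}\frac{e_v}{\max\{\|e_v\|,\delta\}},\qquad e_v=\hat\chi_v-\hat\chi_{\pi(v)},\qquad\hat\chi_v(t_0)=0.\tag{5}$$
A robot can run (5) even if it has no odometer or is not localizable.

Write $\hat\chi_i=(\hat z,\hat\vartheta)$, and let $\hat\psi$ be the rotation angle of $\hat g_{i0}$. The CL estimates are
$$\hat p_{i0}=\mathbf R(\vartheta_i)^T\big(z_i-\hat g_{i0}(\hat z)\big),\qquad\hat\theta_{i0}=\vartheta_i-\hat\vartheta-\hat\psi.\tag{6}$$

### C. Convergence analysis

**Theorem 2.** Let $i\in\mathcal V_o\setminus\{0\}$ and $0\in A_i$. Under Assumption 1, for every motion satisfying Assumption 2 and all $t\ge t_*$,
$$\Big(\|\hat p_{i0}-p_{i0}\|^2+|\hat\theta_{i0}-\theta_{i0}|^2\Big)^{1/2}\le\ell_i\,\beta e^{-\alpha(t-t_0)}.\tag{7}$$

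*Proof.* The right side of (5) is bounded, continuous, and locally Lipschitz in the state. Solutions therefore exist for all time. They satisfy $\|\dot{\hat\chi}_v\|\le\gamma_{\ell_v}$, and this also holds for $v=0$. Wherever $\|e_v\|>\delta$,
$$\frac{d}{dt}\|e_v\|\le-\gamma_{\ell_v}+\gamma_{\ell_v-1}=-\alpha\beta\le\dot\delta .$$
Since $\chi(t_0)=0$, we have $e_v(t_0)=0$, and so $\|e_v\|\le\delta$ at all times. Summing along the tree path gives $\|\hat\chi_i-\chi\|\le\ell_i\delta$.

Formula (6) returns the true pose when $\hat g_{i0}=g_{i0}$ and $\hat\chi_i=\chi$. The first equality holds for $t\ge t_*$. Since rotations preserve norms, the left side of (7) is then at most $\|\hat\chi_i-\chi\|$. ∎

**Remark 2.** The hypotheses of [1, Theorem 3] imply Assumption 2(a) for every robot. The regression equation of a neighboring pair holds for every explanation of its data. Full rank therefore makes the record of the corresponding direct cell decisive, and weak connectivity supplies the chain. Thus (7) holds in the whole setting of [1], and full rank is needed only on a spanning tree. In that setting, raw samples need to travel only one hop, after which relative frames can be forwarded instead.

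We now state the main result.

**Theorem 3.** Under Assumption 1, let $i\in\mathcal V_o\setminus\{0\}$. The following are equivalent.

1. Robot $i$ is localizable.
2. $0\in A_i$, and $\tau_i=\tau_0$ for every $\tau\in\mathcal T_i$.

If $A_i\subset\mathcal V_o$, they are also equivalent to the following.

3. $0\in A_i$, and $\mathcal H_i$ contains a path from $i$ to $0$.

When these conditions hold, estimator (6) satisfies (7) for almost every motion, from the first instant at which each mode has occurred $4|K_i|-3$ times. If $A_i\subset\mathcal V_o$, then 13 occurrences of each mode also suffice.

*Proof.* Lemma 6 gives the equivalence of conditions 2 and 3.

*Sufficiency.* Assume condition 2. By Theorem 1, for almost every motion, Assumption 2(b) holds after $4|K_i|-3$ occurrences of each mode. If $A_i\subset\mathcal V_o$, apply Theorem 1 to a chain given by Lemma 6. This shows that, for almost every motion, Assumption 2(a) holds after 13 occurrences. Theorem 2 then gives (7).

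*Necessity.* Suppose that condition 2 fails. We construct two random motions that give robot $i$ the same data.

First let $0\in A_i$, and take $\tau\in\mathcal T_i$ with $\tau_i\ne\tau_0$. On the regular set of $\mathcal P_i^\sigma$, consider the vector field
$$\dot x_v=\tau_v,\quad\dot\theta_v=0\quad(v\in K_i),\qquad\dot q_F=-J_F^{+}J_K\tau,$$
where $q_F$ lists the free poses and $J_F^+$ is the pseudoinverse. The field is smooth because $J_F$ has constant rank there. By (2), it preserves $m$.

Choose a configuration that is regular for all modes, and a small coordinate ball $U$ around it. For small $\varepsilon>0$, the time-$\varepsilon$ flow $\varphi_\sigma$ of each field is a diffeomorphism from $U$ onto its image.

Draw $q_0,q_1,\dots$ independently and uniformly from $U$, and put $q_k'=\varphi_{\sigma(k)}(q_k)$. Fix a smooth step $s:[0,1]\to[0,1]$ from 0 to 1 that is constant near both ends. In coordinates, define
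$$q(t_k+\lambda\Delta t)=(1-s(\lambda))q_k+s(\lambda)q_{k+1},\qquad0\le\lambda\le1,$$
and define $q'(t)$ in the same way from the $q_k'$. If $U$ and $\varepsilon$ are small enough, both curves stay in $Q$ and obey the speed bounds.

For $v\in K_i$ and all $t$, we have $x_v'=x_v+\varepsilon\tau_v$ and $\theta_v'=\theta_v$. These robots therefore report the same odometry in both motions. At each $t_k$, all robots of $A_i$ also report the same measurements. Every estimator thus has the same output on both motions, although
$$\|p_{i0}'(t)-p_{i0}(t)\|=\varepsilon\|\tau_i-\tau_0\|>0\quad\text{for all }t .$$

If instead $0\notin A_i$, use the same construction with each $\varphi_\sigma$ replaced by the map that adds $\varepsilon$ to $\theta_0$. The anchor's yaw enters only its own data, which do not reach robot $i$. The outputs again agree, while the two values of $\theta_{i0}$ differ by $\varepsilon$.

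In both cases, no estimator converges on both motions. For each $k$, both $(q_0,\dots,q_k)$ and $(q_0',\dots,q_k')$ have densities. Given any null sets $Z_k$, both motions therefore avoid all of them with probability one. Hence no estimator converges for almost every motion. ∎

**Corollary 1.** Under Assumption 1, suppose that all odometers work and $\mathcal G_c$ is strongly connected. Then all non-anchor robots are localizable if and only if the union of the modes is weakly connected.

*Proof.* Here $A_i=\mathcal V$, and $\mathcal H_i$ is the undirected union of the modes. ∎

**Remark 3.** When all odometers work and the motion is outside the exceptional set, each robot originates only 13 samples per mode. Afterwards it transmits only the four numbers $\hat\chi_v$. A localizable robot solves at most $N$ cell problems, each of size independent of $N$. The constant can be large: the linear method with $D=8$ involves $\binom{24}{8}$ monomials for an $\mathsf{RRRR}$ cell. With failed odometers, Lemma 5 still tests localizability efficiently, but we claim no polynomial bound for the estimator.

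## V. Examples

**Example 1: sensor types and timing matter.** Take three robots with odometers and communication edges $0\to1$ and $0\to2$. The only measurements are of robot 2, by robots 0 and 1. The measurement graph is weakly connected, and every robot hears the anchor.

Robot 2 is always localizable. Robot 1 is localizable exactly when the two measurements occur in a common mode and their weights sum to at least 4. Two simultaneous bearings suffice. A bearing and a range do not, and neither do two bearings taken at alternating instants.

**Example 2: relays need not be localizable.** Take five robots with odometers and the communication path $0\to1\to2\to3\to4$. Robots $0,1,2,3$ simultaneously measure only their ranges to robot 4. Robots 1 and 2 receive total weights 2 and 3, so neither is localizable. Robot 3 receives weight 4 and is localizable, although it never has the odometry of both ends of any measurement.

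**Example 3: a failed odometer.** Take three robots with complete communication. Robot 1 has no odometer and is the only observer. If it measures the positions of robots 0 and 2, then $\|x_0-x_2\|^2-\|p_{10}-p_{12}\|^2\in I$. Lemma 2 gives $\tau_0=\tau_2$ for every slide, so robot 2 is localizable.

Suppose that it measures only the two bearings. Place robots 0 and 2 at one height and robot 1 at another, with distinct horizontal positions $\zeta_v\in\mathbb C$. The elevations and azimuths smoothly determine $(\zeta_1-\zeta_0)/(\zeta_1-\zeta_2)$. Given $x_0$ and $x_2$, they therefore determine the pose of robot 1 smoothly. Thus $J_F$ has maximal rank 4, which is the dimension of the pair of bearings. Every $\tau$ is a slide, and robot 2 is not localizable.

## VI. Conclusion

For noise-free data and almost every motion, we have characterized which odometer-equipped robots can be localized over an arbitrary fixed communication digraph. The measurements may be heterogeneous and may switch among recurring modes, and other non-anchor robots may have lost their odometers. When all odometers work, the condition is connectivity to the anchor in the link graph, and 13 samples per mode are enough. A combinatorial form of the condition under odometer failures, and the effect of noise, remain open.

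## Appendix: Twelve samples are not enough

**Proposition 1.** For almost all $(q_1,\dots,q_{12})$, the record of an $\mathsf{RRRR}$ cell is not decisive.

The proof adapts a parity argument from global rigidity theory [12], [13].

*Proof.* Fix odometry values $z_a^k$ for $a=1,\dots,4$ and $k=1,\dots,12$. Normalize $g_1=\mathrm{id}$, and let $y^k$ be the positions of the landmark. Consider the analytic map
$$\Lambda_z:G^3\times\mathbb R^{36}\to\mathbb R^{48},\qquad(g,y)\mapsto\big(\|g_az_a^k-y^k\|^2\big)_{a,k}$$
between connected manifolds of dimension 48.

This map is proper. Indeed, a bound on its values bounds each $y^k$, through $a=1$, and then bounds the translations of $g_2,g_3,g_4$. It is not onto, so its degree modulo 2 is zero. Every regular value therefore has an even number of preimages.

Let $W$ be the closed null set of points $(g,y)$ at which two of the five robots coincide in some sample. We claim that almost every point outside $W$ shares its fiber with another point outside $W$.

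- If $\det d\Lambda_z\equiv0$, the rank is locally constant and below 48 near almost every point. The fiber through such a point has positive dimension, which proves the claim.
- Otherwise the critical points form a null set. The critical values are null by Sard's theorem, and $\Lambda_z(W)$ is null. Away from critical points, preimages of null sets are null. Thus almost every point maps to a regular value outside $\Lambda_z(W)$, and parity proves the claim.

Whether a second point exists depends only on $y$ and the positions $x_a^k=g_az_a^k$. For fixed $g$, the substitution $z\mapsto x$ preserves measure. By Fubini's theorem, a second point exists for almost all $(x,y)$.

For almost all $x$, the four observers are noncoplanar in every sample, so their positions and ranges determine each $y^k$. The second point must therefore have different $(g_2,g_3,g_4)$. It is an explanation with different relative frames. ∎
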